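# Minimax Forgetting-Factor Regrets for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines, up to absolute constants, the minimax forgetting-factor regret of smooth online convex optimization with first-order feedback, for long horizons and unrestricted dimension. The result holds jointly in the forgetting factor, the diameter, the smoothness and strong convexity constants, the variation of the losses, and the drift of their minimizers. The strong convexity constant may be zero. Earlier bounds add the effects of variation and drift, or use one of them at a time. We show that over a wide range the two effects multiply, which lowers the regret by polynomial factors. The optimal rate is attained by coupling two momentum sequences through their observed losses. The matching lower bound covers all randomized algorithms.**

***Index Terms*—Forgetting-factor regret, minimax lower bound, momentum, online convex optimization.**

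## I. Introduction

In online convex optimization (OCO), an algorithm selects $x_t$ from a convex set $X$ before learning anything about the loss $f_t$. In tracking problems, recent errors matter more than old ones. Liu, Zhao, and Yin [1] therefore introduced the forgetting-factor regret

$$\text{regret}_T^F=\sum_{t=1}^T\rho^{T-t}\big(f_t(x_t)-f_t(x_t^*)\big),\tag{1}$$

where $x_t^*$ minimizes $f_t$ over $X$. It equals the terminal tracking error at $\rho=0$ and the dynamic regret at $\rho=1$.

Suppose that the losses are $L$-smooth and $\sigma$-strongly convex, with gradients bounded by $G$, and let $\kappa=L/\sigma$. Suppose also that in each round the loss changes uniformly by at most $F$ and its minimizer moves by at most $\theta$. For $\rho>1-1/(4\kappa)$, the main result [1, Th. 1] shows that online gradient descent satisfies

$$\limsup_{T\to\infty}\text{regret}_T^F\le\frac{2F+G\theta}{\beta(1-\rho)},\qquad 0<\beta<\frac1{4\kappa},\tag{2}$$

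where $\beta$ depends on $\rho$ and the step size. The authors ask for sharper estimates, for weaker curvature assumptions, and for worst-case bounds in terms of the geometric parameters. Their framework has since been extended to zero-sum games [2].

Related work exploits variation and drift separately. Function variation was used to bound dynamic regret in [3], and for smooth convex losses in [4]. With several gradients per round, Zhao and Zhang [5] obtain the minimum of path-length and function-variation bounds. Madden, Becker, and Dall'Anese [6] study the distance to a drifting minimizer. They prove that it is $\Theta(\kappa\theta)$ in the worst case for gradient descent, and that $\Theta(\sqrt\kappa\theta)$ is optimal if old losses can be queried again. The closest result is that of Kamijima, Marumo, and Takeda [7]. For convex losses on a set of diameter $D$, their accelerated method has asymptotic error $O(F+(LD^2F^2)^{1/3})$ in every round. Their lower bound concerns the proximal gradient method.

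The contributions of this article are the following.

1. We find the minimax order of (1) for all values of $(D,L,\sigma,F,\theta,\rho)$ with $\rho<1$ (Theorem 1).
2. We obtain the product rates $\sqrt{LDF\theta}$ and $(\kappa LF^2\theta^2)^{1/3}$ per round, which can be polynomially smaller than the bounds of [1] and [7]. We also identify an intermediate range of $\rho$ in which the regret grows as $(1-\rho)^{-1/2}$.
3. We give a finite-time counterpart of [1, Th. 1] for arbitrary variation sequences. It holds for every $\rho$ and needs no gradient bound (Theorem 2).

Several tools are borrowed. The momentum step is a variant of the Auslender–Teboulle form of Nesterov's method [8]. The tradeoff between momentum and accumulated error comes from Devolder, Glineur, and Nesterov [9], [10]. Renegar and Grimmer [11] run copies of a method that communicate through objective values. Our hard instances build on maxima of affine functions [12], their smoothing [13], random hidden directions [14], and a chain that advances with time [6].

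Section II contains the results and proofs, Section III evaluates the rate in two examples, and Section IV concludes. Two elementary lemmas appear in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathcal P_X$ is the projection onto $X$, $(x)_+=\max\{x,0\}$, and $0^0=1$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide absolute constants only. *Eventually* means from some index on, where that index depends only on $(D,L,\sigma,F,\theta,\rho)$.

## II. Minimax Analysis Under the Forgetting-Factor Regret

Fix $D,L,F,\theta>0$, $\sigma\in[0,L]$, and $\rho\in[0,1)$. We use the following conditions.

A1) $X\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

A2) Each $f_t$, $t\ge0$, is differentiable, and for all $x,y\in X$,

$$\frac\sigma2\|y-x\|^2\le f_t(y)-f_t(x)-\langle\nabla f_t(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{3}$$

A3) For some choice of minimizers and all $t\geq1$,

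$$F_t\triangleq\sup_{x\in X}|f_t(x)-f_{t-1}(x)|\le F,\qquad\theta_t\triangleq\|x_t^*-x_{t-1}^*\|\le\theta.$$

*Definition 1:* An algorithm knows $X$ and the six parameters. In round $t=0,1,\dots$, it plays $x_t\in X$, possibly at random, and observes only $f_t(x_t)$ and $\nabla f_t(x_t)$. The minimax regret is

$$\mathcal R_T=\inf_{\text{algorithms}}\ \sup\ \mathbb E[\text{regret}_T^F],$$

where the supremum is over all dimensions, sets, and fixed loss sequences satisfying A1)–A3).

Put $H=1/(1-\rho)$ and

$$r=\min\Big\{D,\ \kappa\theta,\ \Big(\frac{LF\theta}{\sigma^2}\Big)^{1/3},\ \Big(\frac{\sqrt\kappa F}{\sigma}\Big)^{1/2}\Big\},\tag{4}$$

$$\Delta=F+\min\Big\{\sqrt{LF\big(r\theta+(1-\rho)r^2\big)},\ (Lr^2F^2)^{1/3}\Big\}.\tag{5}$$

If $\sigma=0$, we set $\kappa=\infty$ and $r=D$.

**Theorem 1:** There are absolute constants $c,C>0$ and a horizon $T_0=T_0(D,L,\sigma,F,\theta,\rho)$ such that

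$$\frac{c\,\Delta}{1-\rho}\le\mathcal R_T\le\frac{C\,\Delta}{1-\rho}\qquad\text{for all }T\ge T_0.$$

The upper bound is attained by a deterministic algorithm that does not know $T$ and uses at most one projection per round.

The radius $r$ is the scale on which the minimizer can remain hidden. The term $r\theta$ in (5) is the steady cost of following it. The term $(1-\rho)r^2$ is the cost of losses that become steep shortly before time $T$. Theorem 1 follows by combining Theorems 3, 4, and 5 below.

Define

$$m_0=\sqrt{\frac{Lr\theta}F},\qquad m=\sqrt{m_0^2+\frac{Lr^2}{FH}},\qquad M=\max\Big\{1,\Big(\frac{Lr^2}F\Big)^{1/3}\Big\}.$$

Then

$$\Delta\asymp F\max\{1,\min\{m,M\}\}.\tag{6}$$

**Lemma 1:**

a) $M^2\le\kappa$ and $\sigma r^2\le F\min\{m_0^2,m_0,M\}$.

b) If $M\theta>r$, then $r=D$ or $M=\sqrt\kappa$.

c) If $M\theta\le r$, then $m_0\le M$. If also $r<D$, then $\kappa\theta=r\max\{1,m_0\}$.

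*Proof:* If $M\theta\le r$, then $m_0^2\le Lr^2/(FM)\le M^2$. The other claims are trivial for $\sigma=0$, so let $\sigma>0$ and write (4) as $r=\min\{D,r_1,r_2,r_3\}$. The inequalities $r\le r_1$, $r\le r_2$, and $r\le r_3$ are respectively equivalent to

$$\sigma r^2\le Fm_0^2,\qquad\sigma r^2\le Fm_0,\qquad\sigma r^2\le(Lr^2F^2)^{1/3},$$

with the same equality cases. The last is also equivalent to $Lr^2/F\le\kappa^{3/2}$. This proves a).

If $r=r_1$, then $r/\theta=\kappa\ge M$. If $r=r_2$, then $r/\theta=\kappa^2F/(Lr^2)\ge\sqrt\kappa\ge M$. If $r=r_3$, then $M=\sqrt\kappa$. This proves b).

In c), the condition $r<D$ forces $\sigma r^2=F\min\{m_0^2,m_0\}$. Now use $\kappa\theta/r=Fm_0^2/(\sigma r^2)$. ■

*Remark 1:* Suppose $1-\rho\le\theta/r$. Since $r\le\kappa\theta$, this includes every $\rho$ allowed in (2). Then

$$\Delta\asymp F+\min\Big\{\sqrt{LDF\theta},\ (\kappa LF^2\theta^2)^{1/3},\ (LD^2F^2)^{1/3},\ \sqrt\kappa F\Big\}.\tag{7}$$

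Indeed, if $r=r_1$, then $\kappa L\theta^2\le F$ and both sides have order $F$. Otherwise, use the fact that the increasing function $x\mapsto\min\{\sqrt{LFx\theta},(Lx^2F^2)^{1/3}\}$ equals $\sigma x^2$ at $x=\min\{r_2,r_3\}$. In particular, Theorem 1 always improves (2) by a factor of order at least $\sqrt\kappa$.

### A. Forgetting-Factor Regret of an Online Momentum Algorithm

Let $\varphi$ satisfy (3), and let $y,z\in X$. A *step* with momentum $a\ge1$, weight $\mu\ge0$, and center $w\in X$ is

$$\hat x=y+\frac{z-y}a,\qquad z^+=\mathcal P_X\Big(\frac{2Lz+a\mu w-a\nabla\varphi(\hat x)}{2L+a\mu}\Big),\qquad y^+=y+\frac{z^+-y}a.\tag{8}$$

Both of our algorithms play an arbitrary $x_0\in X$ and set

$$y_0=z_0=\mathcal P_X\big(x_0-\nabla f_0(x_0)/L\big).\tag{9}$$

This point minimizes the quadratic upper model in (3), so $f_0(y_0)-f_0(x_0^*)\le LD^2/2$.

> **Algorithm 1: Online Momentum Algorithm.**
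>
> **Initialization:** Choose $a\ge1$ and $\mu\ge0$, and apply (9).
>
> **For** $t=1,2,\dots$: play $x_t=y_{t-1}+(z_{t-1}-y_{t-1})/a$, and obtain $(y_t,z_t)$ from (8) with $\varphi=f_t$ and $w=x_t$.

The analysis must also allow the momentum to change. A *run* starts from (9) with $\varphi_0=f_0$. It obtains $(y_k,z_k)$ by a step with loss $\varphi_k$, momentum $a_k$, weight $\mu$, and center $w_k$, where $|a_{k+1}-a_k|\le1/8$ and $a_0=a_1$.

Let $\hat x_k$ be the query point of step $k$, let $u_k$ minimize $\varphi_k$, and put $e_k=\varphi_k-\varphi_k(u_k)$. Suppose $\sup_X|e_k-e_{k-1}|\le\varepsilon_k$ and $\|u_k-u_{k-1}\|\le\vartheta_k$. Define

$$p_k=e_k(y_k),\qquad q_k=L\|z_k-y_k\|^2,\qquad\delta_k=\|z_k-u_k\|,\qquad A_k=a_k^2-a_k,$$

$$E_k=p_k+\frac{q_k}{(a_k-1/2)^2},\qquad V_k=2A_{k+1}p_k+q_k+L\delta_k^2.$$

Since $A_{k+1}\le a_k^2$, we have $V_k\le2a_k^2E_k+L\delta_k^2$.

**Lemma 2:** Let $\xi(u)=\frac\mu2\|u-w\|^2-\frac\sigma2\|u-\hat x\|^2$. For every $u\in X$, a step satisfies

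$$a^2\varphi(y^+)+\Big(L+\frac{a\mu}2\Big)\|z^+-u\|^2\le(a^2-a)\varphi(y)+a\varphi(u)+L\|z-u\|^2+a\xi(u).\tag{10}$$

In a run, let $\xi_k$ be this function at step $k$, and put $\zeta_k=\max\{0,\xi_k(u_k),\xi_k(y_{k-1})\}$. Then

$$e_k(\hat x_k)\le2(E_{k-1}+\varepsilon_k),\tag{11}$$

$$E_k\le p_{k-1}+\frac{q_{k-1}}{a_k^2}+\varepsilon_k+\frac{\zeta_k}{a_k}\le E_{k-1}+\varepsilon_k+\frac{\zeta_k}{a_k},\tag{12}$$

$$V_k+\frac{a_k}4E_k+\frac{a_k\mu}2\delta_k^2\le V_{k-1}+2A_k\varepsilon_k+L\vartheta_k(2\delta_{k-1}+\vartheta_k)+2a_k\zeta_k.\tag{13}$$

*Proof:* Let $\ell$ be the linearization of $\varphi$ at $\hat x$. The point $z^+$ minimizes over $X$ the $(2L+a\mu)$-strongly convex function

$$\Phi(u)=a\ell(u)+\frac{a\mu}2\|u-w\|^2+L\|u-z\|^2.$$

Since $y^+-\hat x=(z^+-z)/a$, (3) gives

$$a^2\varphi(y^+)\le(a^2-a)\ell(y)+a\ell(z^+)+\frac L2\|z^+-z\|^2\le(a^2-a)\varphi(y)+\Phi(z^+).$$

Now $\Phi(z^+)\le\Phi(u)-(L+a\mu/2)\|z^+-u\|^2$ and $\ell(u)\le\varphi(u)-\frac\sigma2\|u-\hat x\|^2$. This proves (10).

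The reflected point $x'=2y_{k-1}-\hat x_k$ lies in $X$. It equals $y_0$ for $k=1$, and for $k\ge2$ it is the convex combination $y_{k-1}+\frac{a_{k-1}-1}{a_k}(y_{k-2}-y_{k-1})$. Expanding around $y_{k-1}$ by (3) gives

$$e_k(\hat x_k)+e_k(x')\le2e_k(y_{k-1})+q_{k-1}/a_k^2.$$

Since $e_k(x')\ge0$ and $a_k\ge a_{k-1}-1/2$, (11) follows.

Write $a=a_k$ and $Q=L\|z_k-y_{k-1}\|^2$, so that $q_k=(1-1/a)^2Q$. Taking $u=y_{k-1}$ in (10) yields

$$a^2p_k+Q\le a^2(p_{k-1}+\varepsilon_k)+q_{k-1}+a\zeta_k.\tag{14}$$

Dividing by $a^2$ proves (12).

Finally, multiply (14) by $1-1/a$ and add (10) with $u=u_k$. Since $(1-1/a)Q\ge(1+1/a)q_k$, the right side of (13) is at least

$$(2A_k+a)p_k+(1+1/a)q_k+(L+a\mu/2)\delta_k^2.$$

This dominates the left side of (13), because $2A_{k+1}-2A_k\le a/2$ and $(a-1/2)^2\ge a^2/4$. ■

**Theorem 2:** Assume A1) and A2) with $\sigma>0$. Run Algorithm 1 with $\mu=\sigma$ and $1\le a\le\sqrt\kappa$. For any $\rho\in[0,1]$, put $\bar\rho=\max\{\rho,(1+a/(16\kappa))^{-1}\}$. Then, for every $T\ge1$,

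$$\text{regret}_T^F\le42aLD^2\bar\rho^{\,T}+\sum_{t=1}^T\bar\rho^{\,T-t}\Big(72aF_t+\frac{85\kappa L}{a^2}\theta_t^2\Big).\tag{15}$$

Larger momentum amplifies the variation and suppresses the drift. Balancing the two produces the term $(\kappa LF^2\theta^2)^{1/3}$ in (7). Strong convexity gives $\sigma\theta_t^2\le2F_t$, so $F_t\to0$ implies vanishing regret for every $\rho<1$.

*Proof:* Apply Lemma 2 with $\varepsilon_t=2F_t$, $\vartheta_t=\theta_t$, and $\zeta_t=0$. Put $U_t=V_t+a\sigma\delta_t^2/4$ and $\gamma=a/(16\kappa)$. Then $U_t\le2a^2E_t+\frac54L\delta_t^2$, and hence $\gamma U_t\le aE_t/8+a\sigma\delta_t^2/4$. Inserting

$$2L\theta_t\delta_{t-1}\le\frac{a\sigma}4\delta_{t-1}^2+\frac{4\kappa L}a\theta_t^2$$

in (13) gives

$$(1+\gamma)U_t+\frac a8E_t\le U_{t-1}+4a^2F_t+\frac{5\kappa L}a\theta_t^2.$$

Because $\bar\rho(1+\gamma)\ge1$, weighted summation yields

$$\sum_{t=1}^{T-1}\bar\rho^{\,T-1-t}E_t\le\frac8a\bar\rho^{\,T-2}U_0+\sum_{t=1}^{T-1}\bar\rho^{\,T-1-t}\Big(32aF_t+\frac{40\kappa L}{a^2}\theta_t^2\Big).$$

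Combine this with (11), using $\bar\rho\ge16/17$, $E_0\le LD^2/2$, and $U_0\le\frac94a^2LD^2$. ■

From now on, A1)–A3) are assumed. By (12), the quantities in our runs at any fixed index are bounded in terms of that index and the parameters. Thus any fixed initial segment contributes an amount to (1) that tends to zero uniformly over instances.

**Theorem 3:** Suppose $M\theta>r$. Algorithm 1 with $a=2M+1$ and $\mu=2L/(a^2-a)$ eventually satisfies $\text{regret}_T^F\lesssim H\Delta$.

In this range the drift bound gives no advantage. For $r=D$ the rate is that of [7], and the argument is an error-accumulation estimate of the kind used in [9]. It is included to make Theorem 1 self-contained.

*Proof:* Either $M=1$ or $m_0^2>Lr^2/(FM)=M^2$. Hence $\Delta\asymp MF$ by (6).

We have $\zeta_t\le\zeta\triangleq(\mu-\sigma)_+D^2/2$. By Lemma 1b), either $M=\sqrt\kappa$ and $\zeta=0$, or $r=D$ and $\zeta\le LD^2/(4M^2)\le MF$.

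Fix $u\in X$ and put $P_t=f_t(y_t)-f_t(u)+\frac L{a^2-a}\|z_t-u\|^2$. Dividing (10) by $a^2$ gives

$$P_t\le(1-1/a)(P_{t-1}+2F)+\zeta/a,\qquad P_0\le LD^2.$$

Since $u$ is arbitrary, $p_t\le(1-1/a)^tLD^2+2aF+\zeta$. The first inequality in (12) implies

$$E_t\le\Big(1-\frac1{2a}\Big)E_{t-1}+\frac{p_{t-1}}{2a}+2F+\frac\zeta a.$$

Thus $E_t\lesssim MF$ eventually, and (11) completes the proof. ■

### B. Forgetting-Factor Regret of an Anchor–Scout Algorithm

Now suppose $M\theta\le r$. The momentum that keeps the iterates within distance $O(r)$ of the minimizer can be much smaller than the momentum needed to react within $H$ rounds. We therefore use two runs. The *anchor* keeps the distance small. The *scout* has larger momentum and is centered at the anchor. When the scout's losses show that the anchor is doing badly, the anchor raises its momentum.

Set

$$\underline a=\max\{1,\lfloor m_0\rfloor\},\qquad b=\max\{1,\lfloor\min\{m,M\}\rfloor\},\qquad\tilde\mu=bF/r^2.$$

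Lemma 1c) and (6) give

$$\underline a\le b\le M,\qquad b\theta\le r,\qquad F(\underline a^2-\underline a)\le Lr\theta\le4\underline a^2F,\qquad\Delta\asymp bF.\tag{16}$$

Scout quantities carry a tilde, and the scout's query point is $\tilde x_k$.

> **Algorithm 2: Anchor–Scout Algorithm.**
>
> **Initialization:** Start both runs from (9), and set $a_1=\underline a$.
>
> **For** cycles $k=1,2,\dots$:
>
> 1. In round $3k-2$, play $\hat x_k$. Make an anchor step with momentum $a_k$, weight $\sigma$, and center $\hat x_k$.
> 2. In round $3k-1$, play $\tilde x_k$. Make a scout step with momentum $b$, weight $\tilde\mu$, and center $z_k$.
> 3. In round $3k$, play $y_k$. Compute $S_k=f_{3k}(y_k)-f_{3k-1}(\tilde x_k)+q_k/(a_k-1/2)^2$.
> 4. If $S_k\ge500Fa_k$, raise an *alarm* and set $a_{k+1}=\min\{b,a_k+1/8\}$. Otherwise set $a_{k+1}=\max\{\underline a,a_k-1/8\}$.

**Theorem 4:** If $M\theta\le r$, then Algorithm 2 eventually satisfies $\text{regret}_T^F\lesssim H\Delta$.

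The main point is that an alarm certifies a large value of $E_k$. The resulting decrease in (13) pays for the extra momentum, so the anchor stays near the minimizer.

*Proof:* Lemma 2 applies to both runs with $\varepsilon_k=6F$ and $\vartheta_k=3\theta$. Loss values and minimum values change by at most $F$ per round, so

$$\big|S_k-\big(E_k-\tilde e_k(\tilde x_k)\big)\big|\le3F.\tag{17}$$

*Step 1: The anchor stays near the minimizer.* Put $J_k=72F(a_{k+1}^3-\underline a^3)$ and $\Psi_k=V_k+J_k$. We claim that

$$12FA_k+J_k-J_{k-1}+\frac{J_k}{16b}\le\frac{a_k}8E_k+12Lr\theta.$$

Since $a_{k+1}\le\min\{b,9a_k/8\}$, we have $J_k/(16b)\le6Fa_k^2$. There are three cases.

- With an alarm, $J_k-J_{k-1}\le36Fa_k^2$, so the left side is at most $54Fa_k^2$. By (17), $E_k\ge497Fa_k$, which suffices.
- With no alarm and $a_k>\underline a$, the momentum falls by exactly $1/8$. Then $J_k-J_{k-1}\le-18Fa_k^2$, and the left side is nonpositive.
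- With no alarm and $a_k=\underline a$, we have $J_k=J_{k-1}=0$, and (16) applies.

For the anchor, $\zeta_k=0$. The claim, (13), and $\theta\le r$ give

$$\Psi_k+\frac{a_k}8E_k+\frac{J_k}{16b}+\frac{\underline a\sigma}2\delta_k^2\le\Psi_{k-1}+21Lr\theta+6L\theta\delta_{k-1}.\tag{18}$$

Let $\gamma=\theta/(32r)\le1/(32b)$. Then $\gamma(\Psi_k-L\delta_k^2)\le a_kE_k/8+J_k/(16b)$. If $r=D$, then $\gamma L\delta_k^2\le Lr\theta$. If $r<D$, Lemma 1c) gives $\gamma L\le\underline a\sigma/16$. In both cases,

$$(1+\gamma)\Psi_k\le\Psi_{k-1}+22Lr\theta+6\theta\sqrt{L\Psi_{k-1}}.$$

By Lemma A1, eventually $\Psi_k\lesssim Lr^2$ and $\delta_k\lesssim r$. Summing (18) over any sufficiently late interval $I$ of $n$ cycles now gives

$$\sum_{k\in I}a_kE_k\lesssim Lr^2+nb^2F.\tag{19}$$

*Step 2: The scout has small losses.* Put $P_k=(b^2-b)\tilde p_k+L\tilde\delta_k^2$ and $\tilde\gamma=b\tilde\mu/(2L)=b^2F/(2Lr^2)$. We have $(1+\tilde\gamma)(b^2-b)\le b^2$. This is trivial for $b=1$, and follows from $b^3F\le Lr^2$ for $b\ge2$.

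Eventually $\|\tilde u_k-z_k\|\le\delta_k+\theta\lesssim r$. Thus (10) with $u=\tilde u_k$, together with (16), gives

$$(1+\tilde\gamma)P_k\le P_{k-1}+O(b^2F)+6\theta\sqrt{LP_{k-1}}.$$

Since $\theta/\tilde\gamma\le8r$, Lemma A1 shows that eventually $P_k\lesssim Lr^2$ and $\tilde\delta_k\lesssim r$. Moreover, (8) gives

$$\|\tilde y_k-\tilde u_k\|\le(1-1/b)\big(\|\tilde y_{k-1}-\tilde u_{k-1}\|+3\theta\big)+\tilde\delta_k/b.$$

Hence eventually $\|\tilde y_k-\tilde u_k\|\lesssim r+b\theta\lesssim r$. It follows that $\tilde V_k\le2P_k+\tilde q_k\lesssim Lr^2$ and $\tilde\zeta_k\lesssim\tilde\mu r^2=bF$. Now (12) and (13) yield, for late $k$ and $I$,

$$\tilde E_k\le\tilde E_{k-1}+O(F),\qquad\sum_{k\in I}\tilde E_k\lesssim\frac{Lr^2}b+nbF.\tag{20}$$

*Step 3: The anchor has small losses.* By (19), the cycles with $a_k=b$ contribute $O(Lr^2/b+nbF)$ to $\sum_{k\in I}E_k$.

If $a_k<b$, some cycle $j\in[k-8b,k-1]$ had no alarm. By (17) and (11), $E_j\le2\tilde E_{j-1}+O(bF)$. Both $E$ and $\tilde E$ increase by at most $O(F)$ per cycle, so

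$$E_k\le2\tilde E_{k-8b-1}+O(bF).$$

Apply (20) to the shifted interval. For $Z_k=E_k+\tilde E_k$ and late $k$ and $I$, we obtain

$$Z_k\le Z_{k-1}+O(F),\qquad\sum_{k\in I}Z_k\lesssim\frac{Lr^2}b+nbF.\tag{21}$$

*Step 4: Discounting.* By (11) and (12), each of the three gaps incurred in cycle $k$ is at most $2Z_{k-1}+12F$.

Suppose first that $m\le M$. Then $m\le2b$, so $Lr^2/b\le4HbF$. Let $\pi_t=f_t(x_t)-f_t(x_t^*)$ after a sufficiently long fixed initial segment, and let $\pi_t=0$ earlier. By (21),

$$\sum_{t\le T}\rho^{T-t}\pi_t=(1-\rho)\sum_{n\ge1}\rho^{n-1}\sum_{T-n<t\le T}\pi_t\lesssim\frac{Lr^2}b+HbF\lesssim HbF.$$

Suppose next that $m>M$. Then $M\le2b$ and $Lr^2\le8b^3F$. By (21) with $n=b$, some $j\in(k-b,k]$ has $Z_j\lesssim bF$. The growth bound in (21) gives $Z_k\lesssim bF$ for every late $k$.

In both cases the regret is eventually $O(HbF)=O(H\Delta)$. ■

### C. Lower Bound for Arbitrary Algorithms

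**Theorem 5:** If $T\ge2\lceil\max\{H,M\}\rceil$, then $\mathcal R_T\gtrsim H\Delta$.

The construction reveals one random direction per round. A moving component of the minimizer supplies these directions for most of the horizon. A second, stationary component stays hidden until a final burst, during which the gap rises at a rate of order $F$.

*Proof:* It suffices to give a distribution over admissible sequences on which every deterministic algorithm has large expected regret. Randomized algorithms are covered by conditioning on their random seed. We use $\sum_{j<n}\rho^j\ge H/2$ for $n\ge H$.

*Step 1: The term $F$.* Let $\omega=\frac12\min\{D,\theta,\sqrt{F/L}\}$ and $X=[-\omega,\omega]$. With independent uniform signs $\chi_t$, set

$$f_t(x)=\frac\sigma2x^2+\frac{F\chi_t}{2\omega}x.$$

The minimizer is $-\chi_t\omega$, and A1)–A3) hold. Also $\mathbb Ef_t(x_t)\ge0$ and $f_t(x_t^*)\le-3F/8$. Thus $\mathcal R_T\gtrsim HF$.

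By (6), we may now assume $M\ge2^{14}$. Then $Lr^2=FM^3$ and $\sigma\le L/2$.

*Step 2: Parameters.* Put

$$\lambda=2^{-14},\qquad R=\lambda r,\qquad\Lambda=L/2,\qquad\epsilon=F/18,\qquad s=\sqrt{\Lambda\epsilon},$$

$$n_0=\lceil\max\{R/\theta,M\}\rceil,\qquad n_1=\lceil\max\{H,M\}\rceil,\qquad\alpha_j=\frac R{8\sqrt{n_j}},$$

$$\underline s=\min\{s,\Lambda\alpha_0/8\},\qquad\underline h=\underline s\alpha_0/2,\qquad\bar h=s\alpha_1/2.$$

Since $s\alpha_j/2=\frac{\lambda F}{96}\sqrt{M^3/n_j}$,

$$\underline h,\bar h\le\epsilon M,\qquad\bar h\gtrsim F\min\{\sqrt{M^3/H},M\}.\tag{22}$$

Next, $\underline h=\min\{\sqrt{LF}\alpha_0/12,\ L\alpha_0^2/32\}$ and $L\alpha_0^2\ge\frac F{128}\min\{\lambda m_0^2,\lambda^2M^2\}$. Using $\lambda M\ge1$ and Lemma 1a), we get

$$\underline h\ge2^{-12}\lambda F\min\{m_0^2,m_0,M\}\ge4\sigma R^2.\tag{23}$$

Define the burst set $B=\{T-2n_1+1,\dots,T\}$ if $\bar h\ge\max\{\underline h,4\epsilon\}$, and $B=\emptyset$ otherwise. For $0\le i,t\le T$, set

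$$(s_i,h_i,c_{i,t})=\begin{cases}\big(\underline s,\ \underline h,\ \alpha_0(2-|i-t|/n_0)_+\big),&i\notin B,\\[2pt]\big(s,\ \min\{\bar h,\underline h+4\epsilon(i-T+2n_1)\},\ \alpha_1\big),&i\in B.\end{cases}$$

These choices ensure

$$|h_i-h_{i-1}|\le4\epsilon,\qquad h_i\ge4\sigma R^2,\qquad s_i^2/\Lambda\le\min\{\epsilon,h_i/4\}.\tag{24}$$

*Step 3: The losses.* Split $\mathbb R^d$ into $T+1$ orthogonal blocks of dimension $N$, to be chosen in Step 4. Let $v_0,\dots,v_T$ be independent, with $v_i$ uniform on the unit sphere of block $i$. Let $X$ be the ball of radius $R$ about the origin. Define

$$u_t=-\sum_ic_{i,t}v_i,\qquad\ell_{i,t}(w)=s_i\langle v_i,w\rangle+h_t-8\epsilon|i-t|,$$

$$\psi_t(w)=\max\Big\{-\sigma\langle u_t,w\rangle,\ \max_i\ell_{i,t}(w)\Big\},$$

$$f_t(x)=\frac\sigma2\|x\|^2+\min_{w\in\mathbb R^d}\Big\{\psi_t(w)+\frac\Lambda2\|w-x\|^2\Big\}.\tag{25}$$

Condition A1) is clear, and A2) follows from Lemma A2. Counting coordinates gives

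$$\|u_t\|^2\le16n_0\alpha_0^2+2n_1\alpha_1^2<R^2,\qquad\|u_t-u_{t-1}\|\le\sqrt{4n_0}\,\frac{\alpha_0}{n_0}=\frac R{4n_0}\le\theta.$$

All slopes of $\psi_t$ have norm at most $\max\{s,\sigma R\}\le\Lambda R$. For $x\in X$, the minimum in (25) is therefore attained in the ball $\|w\|\le2R$. On that ball, each $\ell_{i,t}$ changes by at most $12\epsilon$ per round. By (22) and (23), the remaining piece changes by at most $\sigma R^2/(2n_0)\le\epsilon$. Hence $F_t\le F$.

To verify A3), it remains to show that $u_t$ minimizes $f_t$. Put $w^*=(1+\sigma/\Lambda)u_t$. By (24),

$$\ell_{i,t}(w^*)\le-s_ic_{i,t}+h_i-4\epsilon|i-t|\le-h_i.$$

For the last inequality, note that $s_ic_{i,t}\ge2h_i$ if $i\in B$ or $|i-t|\le n_0$. Otherwise $4\epsilon|i-t|\ge4h_i$ by (22).

On the other hand, $-\sigma\langle u_t,w^*\rangle\ge-2\sigma R^2\ge-h_i/2$. Thus $\Lambda(u_t-w^*)=-\sigma u_t\in\partial\psi_t(w^*)$. Lemma A2 gives

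$$\nabla f_t(u_t)=0,\qquad f_t(u_t)=-\frac\sigma2\Big(1+\frac\sigma\Lambda\Big)\|u_t\|^2\le0.\tag{26}$$

*Step 4: Future directions stay hidden.* Define $\bar f_t$ by (25) with $\bar\psi_t=\max_{i\le t}\ell_{i,t}$ in place of $\psi_t$. It depends only on $v_0,\dots,v_t$. Put $\eta=\underline s/(2\Lambda)$, and suppose that $x\in X$ satisfies

$$|\langle v_i,x\rangle|\le\eta\quad\text{for all }i\ge t.\tag{27}$$

The minimum defining $\bar f_t(x)$ is attained at $w=x-g/\Lambda$, where $g$ lies in the convex hull of $\{s_iv_i:i\le t\}$. By (24),

$$\bar\psi_t(w)\ge\ell_{t,t}(w)\ge h_t-\frac{3s_t^2}{2\Lambda}\ge\max\{h_t-2\epsilon,\ h_t/2\}.$$

For $i>t$, we have $\ell_{i,t}(w)\le h_t-7\epsilon$. Also $-\sigma\langle u_t,w\rangle\le2\sigma R^2\le h_t/2$. Hence $\psi_t(w)=\bar\psi_t(w)$. Since $\psi_t\ge\bar\psi_t$ everywhere, $w$ also attains the minimum in (25). Therefore

$$f_t(x)=\bar f_t(x)\ge h_t/2,\qquad\nabla f_t(x)=\nabla\bar f_t(x).\tag{28}$$

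Run the algorithm against $\bar f_0,\dots,\bar f_T$, and call its plays $\bar x_t$. The point $\bar x_t$ is independent of $v_t,\dots,v_T$, so

$$\sum_{i\ge t}\mathbb E\langle v_i,\bar x_t\rangle^2\le R^2/N.$$

Choose $N\ge2(T+1)R^2/\eta^2$. By Markov's inequality and a union bound, with probability at least $1/2$ every $\bar x_t$ satisfies (27). On this event, induction using (28) shows that the algorithm makes the same plays against $f_0,\dots,f_T$. By (26) and (28), its gap in each round $t$ is then at least $h_t/2$.

*Step 5: Conclusion.* By (22), $h_t=h_T$ in the last $n_1$ rounds, so $\mathcal R_T\ge Hh_T/8$. If $B\ne\emptyset$, then $h_T=\bar h\ge\underline h$. If $B=\emptyset$, then $h_T=\underline h$ and $\bar h\le\max\{\underline h,F\}$. Combining this with Step 1, (22), and (23),

$$\mathcal R_T\gtrsim HF\max\Big\{1,\ \min\{m_0,M\},\ \min\{\sqrt{M^3/H},M\}\Big\}.$$

Since $m^2=m_0^2+M^3/H$, the theorem follows from (6). ■

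*Remark 2:* The losses (25) have gradients bounded by $\sigma R+\max\{s,\sigma R\}\le\sqrt{LF}$. Those in Step 1 have gradients bounded by $\sigma\omega+F/(2\omega)$. Theorem 1 thus remains valid under the additional assumption $\|\nabla f_t\|\le G$ of [1], whenever $G\ge2\max\{\sqrt{LF},F/\theta,F/D\}$. Its upper bound holds for every $G$.

## III. Illustrative Examples

The following values are calculated from (5). They describe the normalized regret $(1-\rho)\mathcal R_T\asymp\Delta$.

*Example 1 (ill-conditioned losses):* Let $\sigma=F=1$, $L=\kappa$, $D=\kappa^{1/4}$, and $\theta=\kappa^{-3/4}$. Then $r=\kappa^{1/12}$, and there are three ranges.

| Forgetting factor | Order of $(1-\rho)\mathcal R_T$ |
|---|---|
| $1-\rho\le\kappa^{-5/6}$ | $\kappa^{1/6}$ |
| $\kappa^{-5/6}\le1-\rho\le\kappa^{-7/18}$ | $\kappa^{7/12}\sqrt{1-\rho}$ |
| $1-\rho\ge\kappa^{-7/18}$ | $\kappa^{7/18}$ |

Bound (2) applies only within the first range, where it has order at least $\kappa$. The bound of [7] has order $\kappa^{1/2}$ throughout. By Theorem 1 with $\theta=D$, no guarantee that ignores the drift can improve on $\kappa^{1/2}$.

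*Example 2 (sampled convex losses):* Sample a continuous-time problem with period $\tau<1$, and suppose that its values and a path of its minimizers are $1$-Lipschitz in time. Take $\sigma=0$, $L=D=1$, and $F=\theta=\tau$. Then

$$\Delta\asymp\min\big\{\tau+\sqrt{\tau(1-\rho)},\ \tau^{2/3}\big\}.$$

At $\rho=0$, the order $\tau^{2/3}$ of [7] is optimal even though the minimizer moves slowly. At $1-\rho=\sqrt\tau$, the optimal order improves to $\tau^{3/4}$.

## IV. Concluding Remarks

Theorem 1 gives the order of the worst-case forgetting-factor regret of smooth convex losses, with or without strong convexity, under the two variation measures of [1]. It ranges from the terminal tracking error to long-memory averages.

Three questions remain. The lower bound uses a dimension of order $T^2$ for fixed parameters, and the rate in a fixed dimension may be smaller. Algorithm 2 uses loss values and is tuned to the parameters, and we do not know whether one algorithm can be optimal for all $\rho$ simultaneously. Finally, we have not determined the rate for nonsmooth losses or for gradient bounds below the threshold in Remark 2.

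## Appendix

**Lemma A1:** Let $\gamma,K>0$ depend only on the parameters. Let $P_k\ge0$ be bounded at each $k$ in terms of $k$ and the parameters. If eventually

$$(1+\gamma)P_k\le P_{k-1}+K+6\theta\sqrt{LP_{k-1}},$$

then eventually $P_k\lesssim K/\gamma+L\theta^2/\gamma^2$.

*Proof:* Use $6\theta\sqrt{LP}\le\gamma P/2+18L\theta^2/\gamma$. The resulting affine recursion has contraction factor $(1+\gamma/2)/(1+\gamma)$ and fixed point $2K/\gamma+36L\theta^2/\gamma^2$. ■

**Lemma A2 (Moreau envelope; see [15]):** Let $\psi:\mathbb R^d\to\mathbb R$ be convex and $\Lambda>0$. The function $x\mapsto\min_w\{\psi(w)+\frac\Lambda2\|w-x\|^2\}$ is convex and has a $\Lambda$-Lipschitz gradient. Its minimizing point $w$ is unique and is characterized by $\Lambda(x-w)\in\partial\psi(w)$. Its gradient at $x$ is $\Lambda(x-w)$.

## References

[1] Y. Liu, W. Zhao, and G. Yin, "Forgetting-factor regrets for online convex optimization," *IEEE Trans. Autom. Control*, 2024, doi: 10.1109/TAC.2023.3340120.

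[2] Y. Liu, Z. Yan, W. Mei, and W. Zhao, "Forgetting-factor regret for online zero-sum games," arXiv:2607.07078, 2026.

[3] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, vol. 63, 2015.

[4] Y. Wan, L. Zhang, and M. Song, "Improved dynamic regret for online Frank-Wolfe," in *Proc. Conf. Learn. Theory*, 2023.

[5] P. Zhao and L. Zhang, "Improved analysis for dynamic regret of strongly convex and smooth functions," in *Proc. Conf. Learn. Dyn. Control*, 2021.

[6] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optim. Theory Appl.*, vol. 189, 2021.

[7] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425, 2026.

[8] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, vol. 16, 2006.

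[9] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

[10] O. Devolder, F. Glineur, and Y. Nesterov, "Intermediate gradient methods for smooth convex problems with inexact oracle," CORE Discussion Paper, 2013.

[11] J. Renegar and B. Grimmer, "A simple nearly optimal restart scheme for speeding up first-order methods," *Found. Comput. Math.*, vol. 22, 2022.

[12] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. Adv. Neural Inf. Process. Syst.*, 2016.

[15] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
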